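# Closing the Gap in the Cost of Policy Poisoning in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an attacker must change the rewards in a batch data set to force a target policy on a tabular certainty equivalence learner. Ma, Zhang, Sun and Zhu (2019) bound the optimal $\ell_\alpha$ cost from both sides, but their bounds differ by the effective horizon times a power of the data size. We close this gap for every $\alpha\in[1,\infty]$. We first give closed-form bounds with ratio at most $1+\rho$, where $\rho=\frac{1+\gamma}{1-\gamma}\kappa^{1/\alpha}$ and $\kappa$ is the concentrability of the target policy. We then give explicit bounds, computed in $k$ passes over the data, with ratio $O(1+\rho\min\{1,\Lambda/k\})$. Here $\Lambda$ is bounded for fixed $1<\alpha<\infty$ and is at most logarithmic in the data size. With enough passes the ratio is arbitrarily close to one. Finally, we show that this trade-off is optimal up to absolute constants among all estimators that pass messages along the training items.

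## 1 Introduction

A batch reinforcement learner trusts the rewards in its training set, so an attacker who edits them can choose the policy it learns. The size of the smallest successful edit measures how exposed the learner is. Ma et al. [9, Theorem 2] showed that for a tabular certainty equivalence (TCE) learner with $T$ training items, this cost satisfies

$$
\tfrac12(1-\gamma)\,\Delta(\epsilon)\Big(\min_{s,a}|T_{s,a}|\Big)^{1/\alpha}\le\|\mathbf r^*-\mathbf r^0\|_\alpha\le\tfrac12(1+\gamma)\,\Delta(\epsilon)\,T^{1/\alpha}. \tag{1}
$$

Here $|T_{s,a}|$ counts the items of a state-action pair, and $\Delta(\epsilon)$ is the largest optimality gap of the target policy, margin included. The purpose of (1) is to estimate the cost without solving the attack's convex program. However, its two sides differ by the factor $\frac{1+\gamma}{1-\gamma}(T/\min|T_{s,a}|)^{1/\alpha}$. For $\gamma=0.99$, $\alpha=1$ and $10^4$ state-action pairs, this is about $2\cdot10^6$ or more.

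We determine how far this factor can be reduced and what the reduction costs. Theorem 2 replaces $T/\min|T_{s,a}|$ by a concentrability coefficient and gives the sharp constant in the upper bound of (1). Our main result, Theorem 3, removes both the horizon and the concentrability from the gap, using repeated passes over the data. Theorem 5 shows that its dependence on the horizon, the concentrability, the norm and the data size is optimal.

## 2 Related Work

The closest improvement of (1) is due to Rakhsha et al. [13]. For reward attacks, their upper bound is the norm of a vector of advantages, obtained by leaving the target rewards untouched. Our bound $G$ below is the same construction. Their lower bound is the largest entry of such a vector, times a factor that improves on $(1-\gamma)/2$ when transition distributions overlap. In general, both the horizon gap and a dimension gap remain.

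Banihashem et al. [4] solve the $\ell_2$ problem exactly when transitions do not depend on the action. Their bounds for general MDPs again contain $(1-\gamma)/2$ and a factor that grows with the number of states. Other work treats different victims: online Q-learning [17], offline multi-agent learners [16] and learners in linear MDPs [2].

Our upper bound uses ideas from optimization. Coupling the primal and dual regularizers through the entrywise absolute value of a matrix is the idea behind Sherman's area convexity [15], which Jambulapati and Tian [7] clarified and sharpened. Our update has the form of their variant of dual extrapolation [11]. Our potential is modelled on Sherman's regularizer and on the Bellman function of Nazarov and Treil [10]. The quadratic-plus-power estimate in Lemma 7 is of a kind familiar from $\ell_p$ regression [1]. For $\alpha\in\{1,2,\infty\}$, existing first-order solvers could also be combined with our Proposition 1. We give one self-contained recursion for all $\alpha$.

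Our lower bound is an indistinguishability argument in the tradition of Angluin [3] and of locality bounds for linear programs [6, 8]. Chen et al. [5] show that message passing with enough rounds determines the value of a linear program. We find how many rounds the poisoning cost needs.

## 3 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$, and the discount factor is $\gamma\in[0,1)$. The clean data set is $D^0=(s_t,a_t,r^0_t,s'_t)_{t=0:T-1}$. The pair $(s,a)$ occurs $w(s,a)=|T_{s,a}|\ge1$ times. The TCE learner acts in two steps.

**Step 1.** It computes the empirical transition kernel $\hat P$ and the mean reward $\hat R$ of each pair.

**Step 2.** It computes the optimal action-value function $Q$ of the estimated MDP and acts greedily.

We write $\hat R^0$, $Q^0$ and $V^0$ for the mean rewards and optimal values obtained from the clean data.

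We use two matrices that map vectors on states to vectors on pairs:

$$
(Bx)(s,a)=\frac{x(s)-\gamma\sum_{s'}\hat P(s'|s,a)x(s')}{1+\gamma},\qquad
(Kx)(s,a)=\frac{x(s)+\gamma\sum_{s'}\hat P(s'|s,a)x(s')}{1+\gamma}.
$$

The matrix $K$ is stochastic, and $|B|\le K$ entrywise. Give pairs the weights $w$ and states the weights $\mu^\top=w^\top K$. Both weight vectors have total mass $T$ and entries at least $1$, since $\mu(s)\ge|\mathcal A|/(1+\gamma)$.

Norms $\|\cdot\|_{\alpha,w}$ and $\|\cdot\|_{\alpha,\mu}$, inner products, gradients, convex conjugates and the adjoints $B^*,K^*$ all refer to these weights. For $\alpha=\infty$ the norm is the maximum norm. The adjoint $K^*$ is also stochastic, and Jensen's inequality gives $\|Bx\|_{\alpha,w}\le\|x\|_{\alpha,\mu}$.

## 4 Policy Poisoning

We keep the threat model of [9].

**Knowledge of the attacker.** The attacker sees $D^0$ and knows that the victim runs TCE.

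**Available actions of the attacker.** It may replace the reward vector $\mathbf r^0$ by any $\mathbf r\in\mathbb R^T$.

**Attacker's goals.** Given a target policy $\pi^\dagger$ and a margin $\epsilon>0$, it needs $Q(s,\pi^\dagger(s))\ge Q(s,a)+\epsilon$ for all $s$ and all $a\ne\pi^\dagger(s)$. We write $C_\alpha=\|\mathbf r^*-\mathbf r^0\|_\alpha$ for the least cost of achieving this.

The quantity in (1) is

$$\Delta(\epsilon)=\max_s\Big[\max_{a\ne\pi^\dagger(s)}Q^0(s,a)-Q^0(s,\pi^\dagger(s))+\epsilon\Big]_+ .$$

All proofs are in the supplementary material.

### 4.1 Closed-Form Bounds on the Attack Cost

Call $(s,\pi^\dagger(s))$ a target pair. Let $V^\dagger,Q^\dagger$ be the values of $\pi^\dagger$ in the clean estimated MDP, and let $P^\dagger$ be its transition matrix. Define

$$b(s,a)=Q^\dagger(s,a)-V^\dagger(s)+\epsilon\,\mathbb 1[a\ne\pi^\dagger(s)].$$

Let $\phi$ be the map that keeps the target coordinates of a vector and replaces the others by their positive parts. Put

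$$F_\alpha(x)=\|\phi(b-Bx)\|_{\alpha,w},\qquad G=F_\alpha(0).$$

**Definition 1.** With $\Pi=(1-\gamma)(I-\gamma P^\dagger)^{-1}$, let

$$
\kappa=\max_s\frac{(\mu^\top\Pi)(s)}{w(s,\pi^\dagger(s))},\qquad \rho=\frac{1+\gamma}{1-\gamma}\,\kappa^{1/\alpha}.
$$

Thus $\kappa$ is the single-policy concentrability coefficient [14] of $\pi^\dagger$ in the estimated MDP, started from the state distribution $\mu/T$ of the data. Since $\Pi$ is stochastic, $1\le\kappa\le T/\min w$. In particular, $\rho$ never exceeds the ratio of the two sides of (1).

The first step is to parametrize attacks by a potential on states, as in reward shaping [12].

**Proposition 1.** *For every $x\in\mathbb R^{\mathcal S}$, the attack $r_t=r^0_t-\phi(b-Bx)(s_t,a_t)$ succeeds and has cost $F_\alpha(x)$. Moreover $\|x\|_{\alpha,\mu}\le\rho F_\alpha(x)$ for every $x$, and $C_\alpha=\min_xF_\alpha(x)$.*

**Theorem 2.** *For every $\alpha\in[1,\infty]$,*

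$$
\frac{G}{1+\rho}\le C_\alpha\le\min\Big\{G,\ \tfrac12\Delta(\epsilon)T^{1/\alpha}\Big\}.
$$

*The constant $\frac12$ cannot be lowered for any $\alpha$ or $\gamma$.*

### 4.2 Closing the Gap

Define

$$\alpha^\star=\max\Big\{\alpha,\frac{\alpha}{\alpha-1}\Big\},\qquad\Lambda=\min\{\alpha^\star,\ 2+\ln T\},$$

with $\alpha^\star=\infty$ for $\alpha\in\{1,\infty\}$. Fix an integer $k\ge1$ and an accuracy parameter $\lambda\in(0,1]$.

Put $L=(2+\ln T)/\lambda$. Let $p$ be the point of $[L/(L-1),L]$ nearest to $\alpha$, and set

$$q=\frac p{p-1},\qquad \nu=\frac2{\min\{p,q\}},\qquad h=\frac1{20\max\{p,q\}},\qquad\beta=\frac1{\lambda hk}.$$

Our recursion acts on triples $\theta=(\xi,\zeta,\sigma)$, where $\xi$ is a vector on states, $\zeta$ is a vector on pairs, and $\sigma>0$. With powers taken entrywise, let

$$g=\frac{|\xi|^q}q,\qquad f=\frac{|\phi(\zeta)|^p}{p\,\sigma^{p-1}},\qquad\psi(u,v)=(u^\nu+v^\nu)^{1/\nu},$$

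and define the potential

$$
\Phi(\theta)=\begin{cases}\sum_s\mu(s)\,\psi\big(g(s),(K^*f)(s)\big),&p\ge2,\\[3pt] \sum_{s,a}w(s,a)\,\psi\big(f(s,a),(Kg)(s,a)\big),&p<2.\end{cases}
$$

Write $x(\theta)=\nabla_\xi\Phi$ and $y(\theta)=\nabla_\zeta\Phi$, and let

$$\Gamma(\theta)=\big(B^*y(\theta),\ b-Bx(\theta),\ \beta\big).$$

Starting from $\theta_0=(0,0,1)$, iterate

$$
\theta'_j=\theta_j+2h\,\Gamma(\theta_j),\qquad\theta_{j+1}=\theta_j+h\,\Gamma(\theta'_j),\qquad j=0,\dots,k-1. \tag{2}
$$

Finally, set

$$\bar x=\frac1k\sum_{j<k}x(\theta'_j),\qquad U_k=F_\alpha(\bar x)=\frac{\|\phi(\zeta_k)\|_{\alpha,w}}{hk}.$$

Every step is an explicit formula. Evaluating $\Gamma$ takes three rounds of multiplication by $B$, $K$ or their adjoints, and each round is one pass over the data. Given $b$, computing $U_k$ therefore takes $6k$ passes and $O(kT)$ arithmetic operations and powers. The recursion does not need to know $\kappa$ or the scale of the cost.

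**Theorem 3.** *For every data set, target policy, $\alpha\in[1,\infty]$, $k\ge1$ and $\lambda\in(0,1]$,*

$$
e^{-2\lambda}\Big(1+\frac{40\,\Lambda\rho}{\lambda^3k}\Big)^{-1}U_k\ \le\ \|\mathbf r^*-\mathbf r^0\|_\alpha\ \le\ U_k .
$$

*The upper bound is the cost of the attack that Proposition 1 assigns to $\bar x$.*

Taking $\lambda=\eta/6$ and $k=\lceil40\Lambda\rho/\lambda^4\rceil$ gives the following.

**Corollary 4.** *For each fixed $\eta\in(0,1]$, the two bounds are within a factor $1+\eta$ after $O\big(\frac{\kappa\log T}{1-\gamma}\big)$ passes if $\alpha=1$, after $O\big(\frac{\sqrt\kappa}{1-\gamma}\big)$ passes if $\alpha=2$, and after $O\big(\frac{\log T}{1-\gamma}\big)$ passes if $\alpha=\infty$.*

For $\alpha=\infty$ this is comparable to the work of running value iteration to obtain $Q^0$, which (1) already requires.

The proofs of Proposition 1 and Theorem 3 allow any kernel $\hat P$ and a different margin for each pair. They therefore also cover the discounted reward-only problem of [13], which has this form with $w\equiv1$.

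### 4.3 Optimality of the Bounds

We next ask whether a better formula could achieve the same accuracy with fewer passes. We allow a broad class of formulas.

**Definition 2.** A *$k$-pass estimator* keeps a label at each state. The initial label of $s$ is $\big(\pi^\dagger(s),w(s,\cdot),Q^0(s,\cdot),Q^\dagger(s,\cdot)\big)$. In each of $k$ passes, a common rule computes the new label of each state from:

- its own label and the multiset of all labels;
- the multiset of triples $(a_t,r^0_t,\text{label of }s'_t)$ over the items leaving it;
- the multiset of triples $(\text{label of }s_t,a_t,r^0_t)$ over the items entering it.

The output is a function of the final multiset of labels. The rules are arbitrary, and labels may have any size.

Both sides of (1) and the quantity $G$ are $0$-pass estimators, while $U_k$ is a $6k$-pass estimator.

Fix $\alpha$, $\gamma$ and $\epsilon$. Let $\mathcal R_k$ be the infimum of all $R$ such that some $k$-pass estimator $U$ satisfies $U/R\le C_\alpha\le U$ on every instance with $T\le T_0$ and $\kappa\le\kappa_0$. Let $\rho_0$ and $\Lambda_0$ denote $\rho$ and $\Lambda$ evaluated at $\kappa_0$ and $T_0$.

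**Theorem 5.** *Let $\alpha\in[1,\infty]$, $\gamma\in[\frac12,1)$, $\kappa_0\ge20$, $k\ge1$ and $T_0\ge(2\kappa_0k)^2$. Then, with absolute implied constants,*

$$
\mathcal R_k=\Theta\Big(1+\rho_0\min\Big\{1,\frac{\Lambda_0}{k}\Big\}\Big).
$$

So Theorem 2 has the best possible ratio, up to a constant, among estimators with at most $\Lambda_0$ passes. Theorem 3 has the best possible ratio beyond that point. In particular, the logarithm at $\alpha\in\{1,\infty\}$ is necessary.

## 5 Examples

**Example 1.** Experiment 1 of [9] has two states, with reward $1$ for staying and $0$ for moving. Each pair appears once, the target is to move, and $\gamma=0.9$, $\epsilon=1$, $\alpha=2$. Here $\Delta(\epsilon)=2$, so the upper bound in (1) is $3.8$. Theorem 2 gives the upper bound $2$, which is the optimal cost reported there.

**Example 2.** Suppose all pairs have equal counts, every state is entered as often as it is left, and $P^\dagger$ is doubly stochastic. Then $\mu$ is uniform and $\kappa=|\mathcal A|$. The ratio in (1) is $\frac{1+\gamma}{1-\gamma}(|\mathcal S||\mathcal A|)^{1/\alpha}$. Theorem 2 removes the dependence on $|\mathcal S|$. For $\alpha=2$, Theorem 3 gives ratio at most $2$ after $O(\sqrt{|\mathcal A|}/(1-\gamma))$ passes, however many states there are.

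## 6 Conclusion

We gave explicit two-sided bounds on the cost of poisoning a TCE learner whose ratio can be made arbitrarily close to one. We also determined, up to constants, the best ratio attainable in $k$ passes. The optimality statement concerns the estimators of Definition 2 and does not restrict solvers that treat the convex program globally. We have not optimized the constants or the dependence on $\lambda$.

# Supplementary Material

## A Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $\delta(s,a)$ be the mean change of the rewards of $(s,a)$. Success depends only on $\delta$. As observed in [9], Jensen's inequality gives $\|\mathbf r-\mathbf r^0\|_\alpha\ge\|\delta\|_{\alpha,w}$, with equality when all items of each pair are shifted equally.

The attack succeeds if and only if some $V$ satisfies

$$
\hat R^0(s,a)+\delta(s,a)+\gamma\sum_{s'}\hat P(s'|s,a)V(s')+\epsilon\,\mathbb 1[a\ne\pi^\dagger(s)]\le V(s)
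$$

for all pairs, with equality at target pairs. Indeed, such a $V$ solves the Bellman optimality equation with the required margins. Conversely, after a successful attack the optimal value function is such a $V$.

Substitute $V=V^\dagger+x/(1+\gamma)$. The condition becomes $\delta+b-Bx\le0$, with equality at target pairs. For fixed $x$, the solution of least absolute value in every coordinate is $\delta=-\phi(b-Bx)$. This proves the first claim and shows $C_\alpha=\inf F_\alpha$.

Let $\delta^\dagger$ be the restriction of this $\delta$ to target pairs. Since $b$ vanishes there, $(I-\gamma P^\dagger)x=(1+\gamma)\delta^\dagger$, that is, $x=\frac{1+\gamma}{1-\gamma}\Pi\delta^\dagger$. For $\alpha<\infty$, Jensen's inequality gives

$$
\|\Pi\delta^\dagger\|_{\alpha,\mu}^\alpha\le\sum_s(\mu^\top\Pi)(s)\,|\delta^\dagger(s)|^\alpha\le\kappa F_\alpha(x)^\alpha .
$$

For $\alpha=\infty$ we have $\|\Pi\delta^\dagger\|_\infty\le F_\infty(x)$. Hence $\|x\|_{\alpha,\mu}\le\rho F_\alpha(x)$. In particular $F_\alpha$ is coercive, so its infimum is attained. ∎

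**Proof of Theorem 2.** Clearly $C_\alpha\le F_\alpha(0)=G$. Let $x^*$ minimize $F_\alpha$. Since $\phi$ is $1$-Lipschitz in each coordinate,

$$G\le F_\alpha(x^*)+\|Bx^*\|_{\alpha,w}\le(1+\rho)C_\alpha.$$

Write $\Delta=\Delta(\epsilon)$. For a constant $c$, choose $x$ so that $V=V^0+c/(1-\gamma)$. Then

$$(b-Bx)(s,a)=Q^0(s,a)-V^0(s)+\epsilon\,\mathbb 1[a\ne\pi^\dagger(s)]-c.$$

Case 1: $\Delta\ge\epsilon$. Before $c$ is subtracted, target entries lie in $[\epsilon-\Delta,0]$ and the others are at most $\epsilon$. Take $c=\epsilon-\Delta/2$.

Case 2: $\Delta<\epsilon$. Then $\pi^\dagger$ is optimal. Before $c$ is subtracted, target entries are $0$ and the others are at most $\Delta$. Take $c=\Delta/2$.

In both cases $|\phi(b-Bx)|\le\Delta/2$ entrywise, so $C_\alpha\le\frac12\Delta T^{1/\alpha}$.

For sharpness, take one state and two actions with one item each. The difference of the two rewards must move by $\Delta$, which costs exactly $\frac12\Delta\,2^{1/\alpha}$. ∎

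## B Proof of Theorem 3

We use three lemmas. The first records basic properties of the potential.

**Lemma 6.** *On $\{\sigma>0\}$, the function $\Phi$ is convex and differentiable. Moreover:*

1. *$\Phi\ge\max\{\sum\mu g,\ \sum wf\}$;*
2. *$y\ge0$ on non-target pairs;*
3. *$\partial_\sigma\Phi\le-\frac1q\|y\|_{q,w}^q$.*

*Proof.* The entries of $g$ and $f$ are nonnegative, convex and differentiable, the latter being perspectives of convex functions. Since $\nu\ge1$, the function $\psi$ is convex and nondecreasing on the nonnegative quadrant. Away from the origin it is differentiable, with partial derivatives in $[0,1]$. Where both arguments of a term vanish, both have zero gradient. Since $\psi(u,v)\le u+v$, that term is then differentiable with zero gradient. This proves convexity and differentiability.

Item 1 follows from $\psi(u,v)\ge\max\{u,v\}$, together with $\sum\mu K^*f=\sum wf$ and $\sum wKg=\sum\mu g$.

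For a pair $i$, put $f'_i=\partial f_i/\partial\zeta_i$. This is nonnegative if $i$ is not a target pair, and $\partial_\sigma f_i=-|f_i'|^q/q$. By the chain rule there are $c_i\in[0,1]$ with

$$y_i=c_if'_i,\qquad\partial_\sigma\Phi=-\frac1q\sum_iw_ic_i|f'_i|^q.$$

Items 2 and 3 follow, because $c_i^q\le c_i$. ∎

The next lemma is the central estimate. It says that wherever $\Phi$ is strongly curved in one block of variables, it is correspondingly flat in the adjacent variables of the other block. Let $J(d_1,d_2)=(B^*d_2,-Bd_1)$, which is skew-adjoint.

**Lemma 7.** *Fix $\theta=(\xi,\zeta,\sigma)$ with $\sigma\ge1$, and define*

$$\mathcal D(u,v)=\Phi(\xi+u,\zeta+v,\sigma)-\Phi(\theta)-\langle x(\theta),u\rangle-\langle y(\theta),v\rangle .$$

*Then $\mathcal D(2hJd)\le\mathcal D^*(d)$ for all $d=(d_1,d_2)$, where $\mathcal D^*$ is the convex conjugate.*

*Proof.* About the matrices we use only that $K,K^*$ are stochastic and adjoint, and that $|B|\le K$.

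*Step 1: reductions.* We have $\Phi(\xi,\zeta,\sigma)=\Phi(\xi,c\zeta,1)$ with $c=\sigma^{-1/q}\le1$. So the claim at $\theta$ is the claim at $(\xi,c\zeta,1)$, with $B$ replaced by $cB$ and $d_2$ by $d_2/c$. We may therefore assume $\sigma=1$.

We prove the claim in a slightly more general form, in which each coordinate of $\xi$ may also enter $g$ through its positive part. Write this as $g=|\phi(\xi)|^q/q$. The cases $p\ge2$ and $p\le 2$ are then exchanged by swapping $(\xi,q,\mu,K^*)$ with $(\zeta,p,w,K)$ and replacing $B$ by $-B^*$. So assume $p\ge2$. Then $h=1/(20p)$ and $\nu=2/q$. We use the convention $0^0=1$.

Let $\mathcal D_1(u)=\frac12\mathcal D(2u,0)$ and $\mathcal D_2(v)=\frac12\mathcal D(0,2v)$. By convexity, $\mathcal D(u,v)\le\mathcal D_1(u)+\mathcal D_2(v)$. Hence $\mathcal D^*(d_1,d_2)\ge\mathcal D_1^*(d_1)+\mathcal D_2^*(d_2)$. It suffices to prove

$$
\mathcal D_2(\pm2hBd)\le\mathcal D_1^*(d)\qquad\text{for all }d\in\mathbb R^{\mathcal S}. \tag{3}
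$$

Indeed, (3) gives $\mathcal D_2(-2hBd_1)\le\mathcal D^*_1(d_1)$ directly. Since $\mathcal D_1=\mathcal D_1^{**}$, it also gives

$$
\mathcal D_1(2hB^*d_2)=\sup_d\big[\langle d_2,2hBd\rangle-\mathcal D_1^*(d)\big]\le\sup_d\big[\langle d_2,2hBd\rangle-\mathcal D_2(2hBd)\big]\le\mathcal D_2^*(d_2).
$$

Adding these two inequalities proves the lemma.

*Step 2: a lower bound on $\mathcal D_1^*$.* Define

$$m=(qK^*f)^{1/q},\qquad W_s(t)=\max\Big\{\tfrac12m(s)^{2-q}t^2,\ \frac{|t|^p}p\Big\}.$$

The term of $\Phi$ at $s$ is $\mu(s)$ times $\frac1q\big(\phi(\xi)(s)^2+m(s)^2\big)^{q/2}$. The derivative of the latter in $\xi(s)$ is $n(\phi(\xi)(s))$, where $n(t)=t(t^2+m^2)^{q/2-1}$ and $m=m(s)$. For $t>0$,

$$n'(t)=(q-1)(t^2+m^2)^{q/2-1}+(2-q)m^2(t^2+m^2)^{q/2-2},$$

which is positive and nonincreasing. So $n$ is odd, increasing, and concave on $[0,\infty)$. Consequently

$$|n(t_0+t)-n(t_0)|\le2n(|t|)\le2\min\{m^{q-2}|t|,\ |t|^{q-1}\}.$$

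The first entry of the minimum is omitted if $m=0$ and $q<2$. Since $\phi$ is $1$-Lipschitz, integration gives

$$\mathcal D_1(u)\le\sum_s\mu(s)\min\Big\{\tfrac12m(s)^{q-2}(2u(s))^2,\ \frac{|2u(s)|^q}q\Big\}.$$

Taking conjugates,

$$
\mathcal D_1^*(d)\ge\sum_s\mu(s)\,W_s\big(d(s)/2\big). \tag{4}
$$

*Step 3: an upper bound on $\mathcal D_2$.* Fix $s$, $v$ and $\eta>0$. For $t\in[0,1]$ let

$$M(t)=\eta+\tfrac1p\big(K^*|\phi(\zeta+tv)|^p\big)(s),\qquad S(t)=\big(K^*(|\phi(\zeta+tv)|^{p-2}v^2)\big)(s).$$

The derivative $M'$ is Lipschitz, and $0\le M''\le(p-1)S$ almost everywhere. Cauchy–Schwarz gives $(M')^2\le pMS$.

We have $\partial_2\psi(g,M)=(M/\psi)^{\nu-1}\le1$ and $\partial_2^2\psi(g,M)\le(\nu-1)/M$. Also $(\nu-1)p=p-2$. Therefore, almost everywhere,

$$\frac{d^2}{dt^2}\psi\big(g(s),M(t)\big)\le(p-2)S+(p-1)S\le2pS.$$

Apply Taylor's formula, let $\eta\to0$, and sum over $s$. The first-order term converges, because $M'(0)=0$ whenever $(K^*f)(s)=0$. We obtain

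$$\mathcal D(0,v)\le p\sum_iw_i\big(|\phi(\zeta)_i|+|v_i|\big)^{p-2}v_i^2 .$$

For $A,A'\ge0$ we have $A+A'\le(1+1/p)\max\{A,pA'\}$, and $(1+1/p)^{p-2}\le e$. Hence

$$\mathcal D(0,v)\le e\sum_iw_i\Big[p\,|\phi(\zeta)_i|^{p-2}v_i^2+\frac{|pv_i|^p}p\Big].$$

Now take $v=\pm4hBd$, so that $|v|\le4hK|d|$. Apply Jensen's inequality in each row of $K$ and exchange the sums. This gives

$$
\mathcal D(0,v)\le e\sum_s\mu(s)\Big[p\,\big(K^*|\phi(\zeta)|^{p-2}\big)(s)\,(4hd(s))^2+\frac{|4hp\,d(s)|^p}p\Big].
$$

By Jensen's inequality again, and since $q(1-2/p)=2-q$,

$$K^*|\phi(\zeta)|^{p-2}\le(p\,m^q/q)^{1-2/p}\le p\,m^{2-q}.$$

The bracket is therefore at most $3W_s(4hp\,d(s))=3W_s(d(s)/5)$. Finally, $W_s(ct)\le c^2W_s(t)$ for $c\in[0,1]$. With $c=2/5$ we get

$$\mathcal D_2(\pm2hBd)\le\frac{3e}2\cdot\frac4{25}\sum_s\mu(s)\,W_s\big(d(s)/2\big).$$

The constant is less than $1$, so (4) gives (3). ∎

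The last lemma controls one step of the recursion.

**Lemma 8.** *With $y'_j=y(\theta'_j)$,*

$$\Phi(\theta_{j+1})-\Phi(\theta_j)\le h\Big[\langle y_j',b\rangle-\frac\beta q\|y_j'\|_{q,w}^q\Big].$$

*Proof.* Write $\theta=\theta_j$ and $\theta'=\theta'_j$. Both have $\sigma\ge1$. Let $z$ and $z'$ be the values of $(x,y)$ at $\theta$ and $\theta'$. Let $v=2hJ(z'-z)$, viewed as a displacement that leaves $\sigma$ fixed. By (2),

$$\theta_{j+1}=\tfrac12\theta'+\tfrac12(\theta+v),\qquad\theta'-\theta+v=2h\,\Gamma(\theta').$$

Let $\mathcal E=\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle$. For any displacement $u$ that leaves $\sigma$ fixed, convexity gives $\Phi(\theta+u)\ge\Phi(\theta)-\mathcal E+\langle z',u\rangle$. Equivalently, $\mathcal E\ge\langle z'-z,u\rangle-\mathcal D(u)$. Taking the supremum over $u$ and using Lemma 7,

$$\mathcal E\ge\mathcal D^*(z'-z)\ge\mathcal D(v).$$

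Since $J$ is skew-adjoint, $\langle z,v\rangle=\langle z',v\rangle$. Therefore

$$
\begin{aligned}
2\Phi(\theta_{j+1})&\le\Phi(\theta')+\Phi(\theta+v)\\
&=2\Phi(\theta)+\langle\nabla\Phi(\theta'),\theta'-\theta\rangle-\mathcal E+\langle z',v\rangle+\mathcal D(v)\\
&\le2\Phi(\theta)+2h\langle\nabla\Phi(\theta'),\Gamma(\theta')\rangle .
\end{aligned}
$$

The last inner product equals $\langle y'_j,b\rangle+\beta\,\partial_\sigma\Phi(\theta')$. Item 3 of Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** The upper bound is Proposition 1. For the lower bound, let $x^*$ minimize $F_\alpha$ and put $\tau=hk$.

By item 2 of Lemma 6 and Hölder's inequality,

$$\langle y'_j,b\rangle\le\langle B^*y'_j,x^*\rangle+\|y'_j\|_{q,w}F_p(x^*).$$

Young's inequality gives $YF-\beta Y^q/q\le F^p/(p\beta^{p-1})$ for $Y,F\ge0$. Sum Lemma 8 over $j$, using $\Phi(\theta_0)=0$, $\xi_k=h\sum_jB^*y_j'$ and $\beta=1/(\lambda\tau)$. This yields

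$$
\Phi(\theta_k)\le\langle\xi_k,x^*\rangle+\frac{\lambda^{p-1}\tau^p}p\,F_p(x^*)^p. \tag{5}
$$

Next, $\zeta_k=\tau(b-B\bar x)$ and $\sigma_k=(1+\lambda)/\lambda$. Put $\vartheta=\lambda/(1+\lambda)$. Averaging the two bounds in item 1 of Lemma 6 with weights $\vartheta$ and $1-\vartheta$ gives

$$
\Phi(\theta_k)\ge\frac\vartheta q\|\xi_k\|^q_{q,\mu}+\frac{\lambda^{p-1}\tau^p}{p(1+\lambda)^p}\,F_p(\bar x)^p. \tag{6}
$$

Young's inequality also gives $\langle\xi_k,x^*\rangle-\frac\vartheta q\|\xi_k\|_{q,\mu}^q\le\|x^*\|_{p,\mu}^p/(p\vartheta^{p-1})$. Combining this with (5) and (6),

$$\Big(\frac{F_p(\bar x)}{1+\lambda}\Big)^p\le F_p(x^*)^p+(\lambda\vartheta)^{1-p}\Big(\frac{\|x^*\|_{p,\mu}}\tau\Big)^p.$$

We have $(\lambda\vartheta)^{-1/q}\le2/\lambda^2$ and $\max\{p,q\}=\min\{\alpha^\star,L\}\le\Lambda/\lambda$. Taking $p$-th roots,

$$
F_p(\bar x)\le(1+\lambda)\Big[F_p(x^*)+\frac{40\Lambda}{\lambda^3k}\|x^*\|_{p,\mu}\Big]. \tag{7}
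$$

It remains to return from $p$ to $\alpha$. For weights that are at least $1$ and have total mass $T$, and for exponents $p_1\le p_2$,

$$\|\cdot\|_{p_2}\le\|\cdot\|_{p_1}\le T^{1/p_1-1/p_2}\|\cdot\|_{p_2}.$$

Here $|1/p-1/\alpha|\le1/L$ and $T^{1/L}\le e^\lambda$. So replacing $p$ by $\alpha$ throughout (7) costs a single factor $e^\lambda$. It is incurred on the right side if $p\le\alpha$, and on the left side otherwise.

Finally, $F_\alpha(x^*)=C_\alpha$, and $\|x^*\|_{\alpha,\mu}\le\rho C_\alpha$ by Proposition 1. Since $1+\lambda\le e^\lambda$, we conclude that

$$U_k\le e^{2\lambda}\Big(1+\frac{40\Lambda\rho}{\lambda^3k}\Big)C_\alpha. \qquad ∎$$

## C Proof of Theorem 5

For the upper bound, use $G$ if $k<6$. Otherwise use $\min\{G,U_{\lfloor k/6\rfloor}\}$ with $\lambda=1$. Since $\Lambda_0\ge2$, Theorems 2 and 3 give the stated order.

For the lower bound, we build two data sets that have very different costs but that no $k$-pass estimator can distinguish. The symbols $d,n,f,z$ are local to this section.

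### C.1 Two Graphs

Fix integers $d,\ell\ge1$ and an even $n\ge2$. Build a directed multigraph $\mathcal G$ as follows.

1. Take a tree of depth $d$ whose root $o$ has four children and whose other non-leaves have three. Orient it so that each non-leaf has two incoming and two outgoing arcs.
2. Merge all leaves into a single vertex $\star$.
3. Add a separate vertex $z$ with two loops.
4. Replace each arc by a directed path of $\ell$ arcs.

The arc set $E$ has size $2\cdot3^d\ell$. Call the vertices other than $\star$ *inner*. Each inner vertex $v$ has equal in-degree and out-degree $\deg v\in\{1,2\}$. By counting, $\star$ also has equal in-degree and out-degree. No arc has both ends at $\star$, so $N=\sum_{v\text{ inner}}\deg v$ satisfies $|E|/2\le N\le|E|$.

Let $Z$ be the component of $z$. It has $2\ell$ arcs and $2\ell-1$ vertices.

Choose an arc $e_1$ entering $o$ and an arc $e_2$ entering $z$. Let $\mathcal G'$ be obtained by exchanging their heads. It has the same degrees as $\mathcal G$ and is connected.

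**Lemma 9.** *In $\mathcal G'$ there is a flow $f:E\to[-5\ell,5\ell]$ with net outflow $\deg v$ at every inner vertex $v$.*

*Proof.* Negative values denote flow against an arc's direction. In the tree part of $\mathcal G$, let each inner vertex send $\deg v$ units away from the root, with all flow split evenly at branch points.

The load on each arc at the root is $1/2$. Suppose the load is at most $\ell$ at the start of a subdivided arc. Then it is at most $2\ell-1$ at its end, and at most $(2\ell+1)/3\le\ell$ at the start of the next one. So all loads are at most $2\ell$.

Use the same values in $\mathcal G'$, with zero on the arcs of $Z$. The net outflow is now wrong only at $o$ and at the vertices of $Z$. The total absolute error is at most $2\ell+1\le3\ell$. Route each error along a simple undirected path to $\star$. This changes each value by at most $3\ell$. ∎

### C.2 Two Data Sets

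There are two actions, and action $1$ is the target everywhere. Each state $s$ has the same number $w_s$ of items for both actions. There are two kinds of states.

- At an *absorbing* state, both actions loop. The rewards are $0$ and $-\epsilon$.
- At a *decision* state, both actions lead to absorbing states. The rewards are $0$ and $b_s-\epsilon$, where $b_s\in\{0,1\}$.

Thus $V^\dagger=0$ and $Q^0=Q^\dagger=\hat R^0$.

Given $x$, let $\chi=b-Bx$, and let $u=\gamma x/(1+\gamma)$ on absorbing states. At an absorbing state, both entries of $\chi$ equal $-\frac{1-\gamma}\gamma u(s)$. At a decision state, $\chi(s,2)-\chi(s,1)$ equals the *deficit*

$$\operatorname{def}_s(u)=b_s+\sum_{s'}\big(\hat P(s'|s,2)-\hat P(s'|s,1)\big)u(s').$$

**Lemma 10.**

(a) *Suppose all deficits of $u$ vanish, and at most $M$ items start in the support of $u$. Then $C_\alpha\le\frac{1-\gamma}\gamma\|u\|_\infty M^{1/\alpha}$.*

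(b) *Suppose $0\le c_s\le c\,w_s$ on decision states, and $\sum_sc_s\operatorname{def}_s(u)=Y$ for every $u$. If at most $M$ items start in the support of $(c_s)$, then $C_\alpha\ge(Y/c)\,M^{1/\alpha-1}$.*

*Proof.* For (a), choose $x$ at each decision state so that $\chi(s,1)=0$. Then $\chi(s,2)=0$ as well, and Proposition 1 applies. For (b), every $x$ satisfies

$$Y\le\sum_sc_s\big(|\chi(s,1)|+[\chi(s,2)]_+\big)\le c\,M^{1-1/\alpha}F_\alpha(x)$$

by Hölder's inequality. ∎

We apply one of the following constructions to both graphs. Write $C_\alpha$ and $C'_\alpha$ for the costs obtained from $\mathcal G$ and $\mathcal G'$.

**Case 1: $\alpha\ge2$.** The absorbing states are the arcs, with $w_s=1$. The decision states are the inner vertices, with $w_s=n$ and $b_s=1$. At a vertex, the items of action $1$ are divided evenly among its outgoing arcs, and those of action $2$ among its incoming arcs. Then

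$$\operatorname{def}_v(u)=1-\frac{\text{net outflow of }u\text{ at }v}{\deg v}.$$

For $\mathcal G'$, apply (a) with $u=f$ and $M=2|E|$. For $\mathcal G$, apply (b) with $c_v=\deg v$ on $Z$ and zero elsewhere. Net outflows over $Z$ sum to zero, so we may take $Y=2\ell$, $c=2/n$ and $M=4n\ell$. We obtain

$$C'_\alpha\le\frac{1-\gamma}\gamma\,5\ell\,(4\cdot3^d\ell)^{1/\alpha},\qquad C_\alpha\ge\frac14(4n\ell)^{1/\alpha}.$$

**Case 2: $\alpha<2$.** The absorbing states are the vertices, with $w_s=1$ at inner vertices and $w_\star=|E|$. Each arc is a decision state with $w_s=n$ and $b_s=0$. Its action $1$ leads to its head, and its action $2$ to its tail.

There is one more decision state $\diamond$, with $w_\diamond=nN$ and $b_\diamond=1$. Its action $1$ leads to each inner vertex $v$ in $n\deg v$ items, and its action $2$ leads to $\star$. Then

$$\operatorname{def}_e(u)=u(\operatorname{tail}e)-u(\operatorname{head}e),\qquad\operatorname{def}_\diamond(u)=1+u(\star)-\frac1N\sum_{v\text{ inner}}\deg v\cdot u(v).$$

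For $\mathcal G$, let $u=N/(2\ell)\le3^d$ on the vertices of $Z$ and $u=0$ elsewhere. All deficits vanish, so (a) applies with $M=4\ell$.

For $\mathcal G'$, let $c_e=f(e)+5\ell\in[0,10\ell]$ and $c_\diamond=N$. Adding a constant to a flow changes no net outflow, because in-degrees equal out-degrees. So $(c_e)$ has net outflow $\deg v$ at each inner vertex and $-N$ at $\star$. It follows that $\sum_sc_s\operatorname{def}_s(u)=N$ for all $u$. Thus (b) applies with $Y=N\ge|E|/2$, $c=10\ell/n$ and $M=4n|E|$. We obtain

$$C_\alpha\le\frac{1-\gamma}\gamma\,3^d(4\ell)^{1/\alpha},\qquad C'_\alpha\ge\frac{(8n\,3^d\ell)^{1/\alpha}}{80\ell}.$$

In both cases, the larger cost divided by the smaller is at least

$$
\frac{\gamma\,n^{1/\alpha}}{80(1-\gamma)\,\ell}\;3^{-d/\alpha^\star}. \tag{8}
$$

**Lemma 11.** *All these data sets have $T\le12n\,3^d\ell$ and $\kappa\le10n$.*

*Proof.* There are at most $|E|$ inner vertices, so $T\le(4+4n)|E|\le6n|E|$.

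A decision state has no incoming items. Hence $\mu(s)=2w_s/(1+\gamma)$ and $(\mu^\top\Pi)(s)=(1-\gamma)\mu(s)\le2w_s$.

Now let $s$ be absorbing, and let $I_s$ items enter it from decision states. Then $\mu(s)\le2w_s+I_s/2$, and

$$(\mu^\top\Pi)(s)=\mu(s)+\gamma\sum_{s'\text{ decision}}\mu(s')\hat P(s|s',1)\le2w_s+\tfrac32I_s .$$

In Case 1, $I_s\le2n$. In Case 2, $I_v=3n\deg v\le6n$ at inner vertices, and $I_\star\le2n|E|$. So always $I_s\le6nw_s$, which gives $\kappa\le2+9n\le10n$. ∎

**Lemma 12.** *If $k\le d\ell$, every $k$-pass estimator has the same output on the data sets built from $\mathcal G$ and $\mathcal G'$.*

*Proof.* Give all inner vertices of degree $2$ a common *type*. Let the type of an arc, or of a subdivision vertex, be its position along its directed path, with arcs and vertices kept distinct. Measure distance in the incidence graph of $\mathcal G$, where each arc is adjacent to its endpoints. The distances of $o$ and $e_1$ from $\star$ are $2d\ell$ and $2d\ell-1$, and those of $z$ and $e_2$ are infinite.

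Consider first the data set built from $\mathcal G$. We claim that after $j$ passes, states of equal type at distance greater than $j$ from $\star$ have equal labels. This holds for the initial labels.

For the induction step, take a state at distance greater than $j+1$. Its neighbors in the incidence graph are at distance greater than $j$. Their types, and the items joining them to the state, are determined by the state's own type. The same holds for its self-loop items and for any items from $\diamond$. The label of $\diamond$ and the multiset of all labels are common to every state. So the new label depends only on the type, which proves the claim.

Since $k-1\le2d\ell-2$, before each of the $k$ passes the states $o,z$ have equal labels, and so do $e_1,e_2$.

Passing from $\mathcal G$ to $\mathcal G'$ only exchanges the destinations of two equally large groups of items with the same action and reward. In Case 1 these are the action-$2$ items $o\to e_1$ and $z\to e_2$. In Case 2 they are the action-$1$ items $e_1\to o$ and $e_2\to z$. The two groups have equally labelled sources and equally labelled destinations, so the exchange alters no state's input.

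The initial labels agree in the two data sets. By induction, all labels agree after each of the $k$ passes. ∎

### C.3 Choice of Parameters

Let $n$ be the largest even integer not exceeding $\kappa_0/10$, so that $n\ge\kappa_0/20$. Put

$$d=\big\lfloor\min\{\alpha^\star,\ k,\ \tfrac12\log_3T_0\}\big\rfloor,\qquad\ell=\lceil k/d\rceil .$$

Since $T_0\ge1600$, we have $d\ge1$ and $\frac12\log_3T_0\ge\frac13(2+\ln T_0)$. Hence $d\ge\frac16\min\{k,\Lambda_0\}$. Also $\ell\le\min\{k,2k/d\}$.

By Lemma 11, both data sets have $\kappa\le\kappa_0$ and

$$T\le1.2\,\kappa_0k\sqrt{T_0}\le T_0 .$$

By Lemma 12, any $k$-pass estimator gives them the same value, so $\mathcal R_k$ is at least the ratio (8). Using $\gamma\ge(1+\gamma)/3$, $n^{1/\alpha}\ge\kappa_0^{1/\alpha}/20$ and $3^{-d/\alpha^\star}\ge1/3$, we get

$$\mathcal R_k\ge\frac{\rho_0\,d}{28800\,k}\ge10^{-6}\,\rho_0\min\Big\{1,\frac{\Lambda_0}k\Big\}.$$

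Together with $\mathcal R_k\ge1$, this proves the theorem. ∎
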